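# Extreme Subsets and Source Location in Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extreme subsets of an undirected graph form a laminar family, which minimum degree orderings can list. In a digraph they overlap, and there may be exponentially many. In this paper, we show that their structure can nevertheless be computed in almost-linear time when the weights are polynomially bounded integers. For a digraph with $n$ vertices and size $m$, we give a randomized algorithm that uses maximum flow computations of total size $\tilde O(m)$. With high probability it finds the maximal extreme subsets, and a rooted forest of polylogarithmic depth in which every extreme subset contains a common ancestor of all its vertices. The main tool is a random walk that follows flows and seldom returns to a vertex. As a consequence, the source location problem in such digraphs, with unit costs and uniform demands of any size, can be solved exactly, with high probability, in $nm^{1+o(1)}$ time. The algorithm of Bárász, Becker and Frank takes $\tilde O(n^3m)$ time.

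## 1 Introduction

Let $(D=(V,A),w)$ be a digraph without loops or parallel arcs, and write $n=|V|\ge 2$ and $m=|V|+|A|$. Throughout the paper, the arc weights $w$ are positive integers bounded by a polynomial in $n$. For $X\subseteq V$, let $d^+(X)$ and $d^-(X)$ be the total weights of the arcs leaving and entering $X$. A nonempty set $X\subseteq V$ is *out-extreme* if

$$d^+(Y)>d^+(X)\quad\text{whenever }\emptyset\ne Y\subsetneq X.$$

*In-extreme* subsets are defined in the same way from $d^-$. Following [1], we call a set *solid* if it is out-extreme or in-extreme.

Watanabe and Nakamura [19] introduced the extreme subsets of undirected graphs in their work on edge-connectivity augmentation. These subsets describe the connectivity bottlenecks for all thresholds at once, since every minimal set with cut value below a threshold is extreme. Nagamochi [16] showed how to list them by minimum degree orderings, both for graphs and for symmetric submodular functions. For graphs, Cen, Li and Panigrahi [3] later obtained a near-linear time algorithm.

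These algorithms depend on the laminarity of the family, which fails for digraphs [16, Lemma 1(iii)]. The family may even be too large to list. Take a center $c$ and $q$ leaves, and give each leaf $u$ an arc $(u,c)$ of weight $q+1$ and an arc $(c,u)$ of weight $1$. All $2^q$ sets containing $c$ are then out-extreme.

Bárász, Becker and Frank [1] discovered what replaces laminarity. There is always a tree on $V$, called a *basic tree*, in which every solid set induces a subtree. They used it to solve the following problem, studied earlier by Ito et al. [14]. For integers $k,l\ge0$, call a nonempty set $X$ *deficient* if $d^+(X)<k$ or $d^-(X)<l$. The *source location problem* asks for a smallest set $R$ that meets every deficient set. Equivalently, each vertex outside $R$ must be able to send a flow of value $k$ to $R$ and to receive a flow of value $l$ from $R$.

The algorithm of [1] computes the maximal solid subsets of $V-s$ for every vertex $s$. It obtains one subset per minimum cut computation and takes $\tilde O(n^3m)$ time. Van den Heuvel and Johnson [13] gave another polynomial algorithm, which uses $O(n^3)$ feasibility tests.

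Directed minimum cuts have recently become much cheaper. After the approximation schemes of Quanrud [17] and Mosenzon [15], Fleischmann, Li, Saranurak and Wang [9] found an exact algorithm that runs in $m^{1+o(1)}$ time. If it replaces the Hao–Orlin algorithm [12] in the method of [1], the maximal solid subsets of one set take $nm^{1+o(1)}$ time, and source location takes $n^2m^{1+o(1)}$ time.

In this paper, we remove a further factor of $n$ from both bounds, by randomized algorithms that succeed with high probability. We find all maximal extreme subsets of a given set in $m^{1+o(1)}$ time, whatever their number and their cut values. In the same time we construct a forest of polylogarithmic depth that locates *every* solid set, maximal or not. A basic tree and an optimal source set then follow in $nm^{1+o(1)}$ time. In almost-linear time we obtain only a polylogarithmic approximation for source location.

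Our main tool is a theorem on *hub sets*. In a region where every cut has value at least $\lambda$, a few vertices can be chosen so that every large set avoiding them has a cut value far above $\lambda$. The approximation schemes in [17] enforce such a bound by adding light arcs, which alters the extreme subsets. Hub sets give the bound in the original digraph. The divide-and-conquer technique of [5, 15, 17] can then be applied without error.

Section 2 collects the basic properties of extreme subsets and states the results. Section 3 constructs hub sets. Section 4 computes the maximal extreme subsets and the forest. Section 5 treats source location, and Section 6 closes with open problems.

## 2 Preliminaries

Reversing the arcs exchanges $d^+$ and $d^-$. We therefore write $f=d^+$, and "extreme" alone means out-extreme. The function $f$ is submodular:

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y).$$

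The following facts are known (see [1]). We include their short proofs.

**Lemma 1**

(i) *Every nonempty set $Y$ contains an extreme subset $X$ with $f(X)\le f(Y)$.*

(ii) *If $X$ is extreme, $X\cap Z\neq\emptyset$ and $X\not\subseteq Z$, then $f(X\cup Z)<f(Z)$.*

(iii) *The union of two extreme subsets with a common vertex is extreme.*

(iv) *An out-extreme subset and an in-extreme subset are disjoint or nested.*

PROOF: (i) Take an inclusionwise minimal minimizer of $f$ among the nonempty subsets of $Y$.

(ii) This follows from submodularity and $f(X\cap Z)>f(X)$.

(iii) Let $X$ and $Y$ be the two sets, and let $\emptyset\neq Z\subsetneq X\cup Y$. We may assume that $Z$ meets $X$. By (ii), $f(Z)\ge f(Z\cup X)\ge f(X\cup Y)$, and at least one of the inequalities is strict.

(iv) Let $X$ be out-extreme and $Y$ in-extreme. Submodularity for $X$ and $V-Y$ gives $d^+(X)+d^-(Y)\ge d^+(X-Y)+d^-(Y-X)$. This is impossible if $X\cap Y$, $X-Y$ and $Y-X$ are all nonempty. ∎

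For $W\subseteq V$, let $\mathcal M(W)$ be the family of maximal extreme subsets contained in $W$. Cut values are always taken in $D$. Since singletons are extreme, Lemma 1(iii) shows that $\mathcal M(W)$ is a partition of $W$. Let $\mathcal M_\theta(W)$ consist of its members $X$ with $f(X)<\theta$. By Lemma 1(i),

$$\text{every nonempty }Y\subseteq W\text{ meets some }X\in\mathcal M(W)\text{ with }f(X)\le f(Y). \tag{1}$$

By Lemma 1(iv), the maximal solid subsets of $W$ also partition $W$. They are the maximal sets among the members of $\mathcal M(W)$ and of its counterpart for $d^-$.

For a rooted forest on $V$, let $V[v]$ be the set of descendants of $v$, including $v$. We say that $v$ is the *top* of $X$ if $v\in X\subseteq V[v]$. The forest is a *solid forest* if every $V[v]$ is solid and every solid set has a top. Its *depth* is the largest number of vertices on a path from a root to a leaf.

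Let $\operatorname{vol}(v)$ be one plus the number of arcs incident to $v$, and let $\operatorname{vol}(X)=\sum_{v\in X}\operatorname{vol}(v)$. An algorithm has *cost* $T$ if it computes maximum flows in networks of total size $O(T)$, with integer capacities polynomial in $n$, and uses $O(T)$ additional time. The notation $\tilde O$ hides powers of $\log n$. By [2, 4], cost $\tilde O(m)$ gives running time $m^{1+o(1)}$.

All our algorithms are correct *with high probability*, that is, with probability at least $1-n^{-c}$ for any prescribed constant $c$. They make polynomially many subroutine calls, so we may assume that all calls succeed. If the time of a subroutine is bounded only in expectation, we restart it whenever it exceeds twice that bound. This multiplies its time and its failure probability by $O(\log n)$.

We prove the following two results.

**Theorem 2** *Let $(D,w)$ be a digraph with polynomially bounded positive integer weights. With high probability,*

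(i) *for any given $W\subseteq V$, the partition $\mathcal M(W)$ can be found at cost $\tilde O(\operatorname{vol}(W))$;*

(ii) *a solid forest of depth $O(\log^{10}n)$ can be found at cost $\tilde O(m)$.*

**Theorem 3** *Let $(D,w)$ be as in Theorem 2, and let $k,l\ge0$ be any integers. With high probability,*

(i) *a basic tree, an optimal source set and a largest family of disjoint deficient sets can be found at cost $\tilde O(nm)$;*

(ii) *a feasible source set of size at most $O(\log^{10}n)$ times the optimum can be found at cost $\tilde O(m)$.*

By (1), a cheapest member of $\mathcal M(V-s)$ minimizes $f$ over all nonempty sets avoiding $s$. Theorem 2(i) thus extends the minimum cut theorem of [9]. Our proof does not use that theorem.

## 3 Hub Sets

This section proves the next theorem. We call its set $K$ a *hub set*.

**Theorem 4** *There is a number $\alpha=O(\log^8 n)$ with the following property. Let $W\subseteq V$ be nonempty, and let $\lambda$ be a positive integer with $f(X)\ge\lambda$ for all nonempty $X\subseteq W$. Given a probability distribution $\mu$ on $W$ and a number $t\ge1$, we can find at cost $\tilde O(\operatorname{vol}(W))$, with high probability, a set $K\subseteq W$ such that $|K|\le\alpha t$ and*

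$$f(Z)\ge\lambda t\,\mu(Z)\quad\text{for all }Z\subseteq W-K. \tag{2}$$

Fix $W$ and $\lambda$, and put $L=\lceil\log_2n\rceil$. A *jump* at $v\in W$ consists of a set $B_v$ with $v\in B_v\subseteq W$ and a probability distribution $P_v$ on $V-B_v$. We require that some flow within the capacities $w$ sends $\lambda$ units from $v$, delivers $\lambda P_v(u)$ units to each vertex $u$, and uses only arcs with tails in $B_v$.

By the assumption on $W$ and the max-flow min-cut theorem, every choice of $B_v$ admits a jump, which can be computed at cost $\tilde O(\operatorname{vol}(B_v))$. If $v\in Z$, the net flow out of $Z$ is $\lambda P_v(V-Z)$. Hence

$$\lambda P_v(V-Z)\le\sum\{w(a)\mid a\text{ leaves }Z\text{ and has its tail in }B_v\}. \tag{3}$$

A *routing* consists of a set $T\subseteq W$ of *terminals* and a jump at each vertex of $W-T$. The vertices of $W-T$ are called *free*. The *overlap* of the routing is the largest number of its sets $B_v$ that share a vertex.

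The *walk* of a routing moves from a free vertex $v$ to a random vertex drawn from $P_v$, and it stops at the first vertex that is not free. Its starting vertex counts as visited. For a free vertex $v$, let $r(v)$ be the probability that the walk started at $v$ returns to $v$. We call the routing *transient* if $r(v)\le1/2$ for every free $v$. The walk then stops with probability one. Moreover, the expected number of visits to a free vertex is at most twice the probability of visiting it.

Turning free vertices into terminals only cuts walks short. It therefore preserves transience, and it increases no visiting probability.

We use Wilson's algorithm in the following form.

**Lemma 5** [20] *For a transient routing, we can sample in expected time $\tilde O(|W|)$ a map $\varphi:W\to V$ such that each $\varphi(v)$ is distributed as the last vertex of the walk started at $v$.*

PROOF: Wilson's algorithm builds a forest, rooted at the vertices that are not free, from loop-erased walks. Let $\varphi(v)$ be the root of $v$. In the cycle-popping description of [20], neither the forest nor the number of steps drawn at each vertex depends on the order in which vertices are processed. To analyze a free vertex $v$, we may thus process it first. Then $\varphi(v)$ is the last vertex of the walk from $v$. The number of steps drawn at $v$ is the number of visits of this walk to $v$, whose expectation is at most $2$. ∎

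The next lemma says that a few new terminals make every remaining free vertex unlikely to be visited.

**Lemma 6** *There is a constant $c_1\ge1$ with the following property. Suppose that we are given a transient routing, an integer $\tau\ge1$, and a distribution $\mu$ on $V$ that can be sampled in $\tilde O(1)$ time. In expected time $\tilde O(|W|)$ we can turn at most $c_1\tau L$ free vertices into terminals so that, with high probability, the walk started from $\mu$ visits each remaining free vertex with probability at most $1/\tau$.*

PROOF: The proof is given in the Appendix. ∎

The main step is to remove almost all terminals while keeping the routing transient. A new jump at a terminal $a$ may send the walk back to a vertex that it has already left. We limit this in two ways. The jump leaves the whole region from which the walk is likely to reach $a$. In addition, we intercept the walks before many of the new jumps can lead to the same vertex.

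**Lemma 7** *A transient routing with $O(L^2)$ terminals and overlap $O(L^7)$ can be found at cost $\tilde O(\operatorname{vol}(W))$ with high probability.*

PROOF: Let $c_2$ be a sufficiently large integer constant, and put

$$p=\frac1{200c_2L},\qquad N=\frac{c_2L}{p},\qquad \eta=\frac1{100c_1LN^2},\qquad t_0=\frac{64c_1L}{p}.$$

Note that $\eta\le p$. We start with $T=W$ and perform at most $N$ rounds, stopping as soon as $|T|<t_0$.

In a round, let $\pi_v$ denote the distribution of the last vertex of the walk from $v$, in the routing with which the round begins. The round has four steps.

1. Using $O(L/\eta^2)$ samples from Lemma 5, estimate $\pi_v(a)$ within $\eta/4$ for all $v\in W$ and $a\in T$. Only the nonzero estimates are stored. For each $a\in T$, let $B_a$ be the set of vertices $v\in W$ whose estimate of $\pi_v(a)$ is at least $\eta/2$. Then $a\in B_a$. Compute a jump $(B_a,P_a)$, and write $Q_a=\sum_uP_a(u)\pi_u$.

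2. Choose $S_0\subseteq T$ by including each terminal independently with probability $p$. Using $O(L/p^2)$ new samples, estimate $Q_a(S_0)$ within $p$ for all $a\in S_0$. Let $S$ be the set of $a\in S_0$ whose estimate is at most $9p$. If $|S|<p|T|/4$, end the round without changing the routing.

3. Apply Lemma 6 to the current routing with $\mu=|S|^{-1}\sum_{a\in S}P_a$ and $\tau=\lfloor |S|/(2c_1L)\rfloor$. Call the result the *intermediate routing*.

4. Make the vertices of $S$ free, with the jumps from Step 1.

As long as the routing is transient, all estimates are accurate with high probability, by Hoeffding's inequality. Since $P_a$ is supported outside $B_a$, we then have

$$Q_a(a)\le\eta\quad(a\in T),\qquad Q_a(S_0)\le10p\quad(a\in S). \tag{4}$$

*Number of terminals.* By (4), the expectation of $Q_a(S_0)$, given $a\in S_0$, is at most $\eta+p\le2p$. So the expected number of $a\in S_0$ with $Q_a(S_0)>8p$ is at most $p|T|/4$. This number exceeds $p|T|/2$ with probability at most $1/2$, and all other members of $S_0$ belong to $S$. Since $p|T|\ge64$, Chebyshev's inequality gives $|S_0|\ge3p|T|/4$ with probability at least $3/4$. Allowing for inaccurate estimates, a round therefore reaches Step 3 with probability at least $1/5$.

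In such a round $|S|\ge16c_1L$, and so $\tau\ge|S|/(4c_1L)\ge 1$. Step 3 adds at most $|S|/2$ terminals, and Step 4 removes $|S|$. Thus $|T|$ is multiplied by at most $1-p/8$. Hence $8L/p$ such rounds suffice, and with high probability we reach $|T|<t_0=O(L^2)$ within $N$ rounds.

*Transience.* Consider a round that reaches Step 4. Write $r$ and $r'$ for the return probabilities before and after it. In the intermediate routing, let $\tilde\pi_v$ be the distribution of the last vertex of the walk from $v$, and let $h_a(v)$ be the probability that the walk started from $P_a$ visits $v$. Note that $\tilde\pi_v(a)\le\pi_v(a)$ for all $a\in T$.

A walk that leaves $a\in S$ in the new routing follows the intermediate routing until it stops or reaches $S$ again. By (4), it reaches $S$ again with probability at most $10p$. In particular, $r'(a)\le10p$.

Now let $v$ be free both before and after the round. A walk from $v$ can return either before reaching $S$ or after it. Therefore

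$$r'(v)\le r(v)+\sum_{a\in S}\tilde\pi_v(a)\bigl(h_a(v)+10p\bigr). \tag{5}$$

By the Markov property, $h_a(v)\tilde\pi_v(a)$ is the probability that the intermediate walk started from $P_a$ visits $v$ and then stops at $a$. This is at most $Q_a(a)\le\eta$. Step 3 gives $\sum_{a\in S}h_a(v)\le|S|/\tau\le4c_1L$. The Cauchy–Schwarz inequality now yields

$$\sum_{a\in S}\tilde\pi_v(a)h_a(v)\le\sqrt\eta\sum_{a\in S}\sqrt{\tilde\pi_v(a)h_a(v)}\le\sqrt{4c_1L\eta}=\frac1{5N}.$$

Together with (5), this shows that

$$r'(v)\le r(v)+\frac1{5N}+10p\,\pi_v(S_0). \tag{6}$$

For a fixed $v\in W$, let $\Sigma_v$ be the sum of $\pi_v(S_0)$ over all rounds. Each term lies in $[0,1]$, and its expectation given the past is at most $p$. Hence $\mathbb E[e^{\Sigma_v}]\le e^{(e-1)pN}$. Since $pN=c_2L$, we have $\Sigma_v\le3c_2L$ with probability at least $1-e^{-c_2L}$. With high probability this holds for every $v$.

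Summing (6) from the round in which $v$ last became free, we obtain at all times

$$r(v)\le10p+\frac15+30pc_2L\le\frac1{20}+\frac15+\frac3{20}<\frac12 .$$

By induction on the rounds, the routing stays transient. This also justifies each use of Lemmas 5 and 6.

*Overlap and cost.* In Step 1, the estimates for a fixed $v$ sum to at most $1$. So $v$ lies in at most $2/\eta$ of the sets $B_a$ of that round. The final overlap is at most $2N/\eta=O(L^7)$, and all flow networks together have size $O(L^7\operatorname{vol}(W))$. The remaining work takes $\tilde O(\operatorname{vol}(W))$ time. ∎

**Proof of Theorem 4** Take the routing of Lemma 7, and let $\omega=O(L^7)$ be the bound on its overlap. Apply Lemma 6 with the given $\mu$ and $\tau=\lceil2\omega t\rceil$. Let $K$ be the resulting set of terminals. Then $|K|=O(L^8t)$.

Let $Z\subseteq W-K$. All vertices of $Z$ are free, so a walk that starts in $Z$ must take a step from $Z$ to $V-Z$. The walk started from $\mu$ visits each vertex of $Z$ at most $2/\tau$ times in expectation. By (3),

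$$\mu(Z)\le\frac2\tau\sum_{v\in Z}P_v(V-Z)\le\frac{2\omega f(Z)}{\tau\lambda}\le\frac{f(Z)}{\lambda t}.$$

This proves (2). ∎

## 4 Computing Extreme Subsets

We first show how to update the maximal extreme subsets when one vertex is added. Hub sets will then allow us to add many vertices at once, each within a small part of the digraph.

**Lemma 8** *Let $\theta$ be a polynomially bounded positive integer, and let $c\in V-Y$. Given $\mathcal M_\theta(Y)$, we can find $\mathcal M_\theta(Y+c)$ at cost $\tilde O(\operatorname{vol}(Y+c))$.*

PROOF: For each integer $i$ with $0\le i<\theta$, obtain $Y_i$ from $Y+c$ by removing all $P\in\mathcal M_\theta(Y)$ with $f(P)\le i$. Let $X_i$ be the unique minimal minimizer of $f$ among the subsets of $Y_i$ that contain $c$. Call $i$ *good* if $f(X_i)\le i$.

If $i$ is good, then $X_i$ is extreme. Indeed, its proper subsets containing $c$ have larger values by the choice of $X_i$. Its nonempty subsets avoiding $c$ have values above $i$, by (1).

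Let $X$ be the member of $\mathcal M(Y+c)$ that contains $c$. For every good $i$ we have $X_i\subseteq X$, and so $f(X)\le i$.

Conversely, suppose that $j=f(X)<\theta$. Every $P\in\mathcal M_\theta(Y)$ that meets $X$ is a proper subset of $X$, and so $f(P)>j$. Hence $X\subseteq Y_j$, and $j$ is good. By Lemma 1(ii) we have $X\subseteq X_j$, and thus $X=X_j$.

It follows that $\mathcal M_\theta(Y+c)=\mathcal M_\theta(Y)$ if no index is good. Otherwise, for the least good $j$, the new family consists of $X_j$ and the members of $\mathcal M_\theta(Y)$ disjoint from $X_j$.

It remains to compute the sets $X_i$. For $a<b$, submodularity and $f(X_a\cup X_b)\ge f(X_a)$ give $f(X_a\cap X_b)\le f(X_b)$. Hence $X_b\subseteq X_a$. We can therefore use the usual bisection for parametric cuts (see [10]). First compute $X_0$ and $X_{\theta-1}$. Given $X_a\ne X_b$, the set for the middle index is found by one maximum flow in a network of size $O(\operatorname{vol}(X_a-X_b))$.

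There are $O(\log n)$ levels of bisection, and the differences on each level are disjoint. We store the chain by recording, for each vertex, the last set that contains it. One sweep through the chain then gives all its values and the least good index. ∎

The next lemma treats one scale of cut values. Its halving step is the shrink-wrapping procedure of Quanrud [17]; see also [5, 15].

**Lemma 9** *Let $W$ and $\lambda$ be as in Theorem 4. Then $\mathcal M_{2\lambda}(W)$ can be found at cost $\tilde O(\operatorname{vol}(W))$ with high probability.*

PROOF: We construct sets $K_0=W,K_1,\ldots,K_q=\emptyset$, stopping at the first empty one. If $|K_j|<2\alpha$, put $K_{j+1}=\emptyset$. Otherwise let $K_{j+1}$ be a hub set of $W$ for

$$t=\frac{|K_j|}{2\alpha},\qquad\mu(Z)=\frac12\left(\frac{|Z\cap K_j|}{|K_j|}+\frac{\operatorname{vol}(Z)}{\operatorname{vol}(W)}\right).$$

Then $|K_{j+1}|\le|K_j|/2$, and so $q=O(\log n)$. In both cases,

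$$f(Z)\ge\frac{\lambda}{4\alpha}\left(|Z\cap K_j|+|K_j|\frac{\operatorname{vol}(Z)}{\operatorname{vol}(W)}\right)\quad\text{for all }Z\subseteq W-K_{j+1}. \tag{7}$$

In the second case this is (2). In the first case it holds because the right-hand side is at most $\lambda$, and is zero for $Z=\emptyset$.

Put $W_j=W-(K_j\cup\cdots\cup K_q)$, so that $\emptyset=W_0\subseteq W_1\subseteq\cdots\subseteq W_q=W$. It suffices to obtain $\mathcal M_{2\lambda}(W_{j+1})$ from $\mathcal M_{2\lambda}(W_j)$ at cost $\tilde O(\operatorname{vol}(W))$. The vertices to be added form the set $S_j=W_{j+1}-W_j\subseteq K_j$.

For $S\subseteq S_j$, let $Z(S)$ be the unique maximal minimizer of

$$g_S(Z)=f(Z)-2\lambda|Z\cap S|,\qquad Z\subseteq W_{j+1}.$$

One maximum flow finds it. Since $g_S(\emptyset)=0$, we have $f(Z(S))\le2\lambda|S|$. By (7),

$$|Z(S)\cap K_j|\le8\alpha|S|,\qquad\operatorname{vol}(Z(S))\le8\alpha\frac{|S|}{|K_j|}\operatorname{vol}(W). \tag{8}$$

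These sets are monotone in $S$. To see this, let $S'\subseteq S$, $Z=Z(S)$ and $Z'=Z(S')$. Then

$$g_S(Z\cup Z')-g_S(Z)\le g_S(Z')-g_S(Z\cap Z')\le g_{S'}(Z')-g_{S'}(Z\cap Z')\le0,$$

and the maximality of $Z$ gives $Z'\subseteq Z$.

We now halve $S_j$ recursively, computing the set of each half inside the set of its parent. By (8), the sets on one level of the recursion have total volume at most $8\alpha\operatorname{vol}(W)$. Hence all the sets $Z_s=Z(\{s\})$, $s\in S_j$, are found at cost $\tilde O(\operatorname{vol}(W))$. They have the following two properties.

(a) Every extreme subset of $W_{j+1}$ that meets $Z_s$ is contained in $Z_s$. Otherwise, adding it to $Z_s$ would decrease $g_{\{s\}}$, by Lemma 1(ii).

(b) Every extreme $X\subseteq W_{j+1}$ with $s\in X$ and $f(X)<2\lambda$ is contained in $Z_s$. If $X$ were disjoint from $Z_s$, adding it would change $g_{\{s\}}$ by at most $f(X)-2\lambda<0$. So $X$ meets $Z_s$, and (a) applies.

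By (a), the family $\mathcal M_{2\lambda}(Z_s\cap W_j)$ consists of the members of $\mathcal M_{2\lambda}(W_j)$ that meet $Z_s$. By (8), the set $Z_s-W_j$ has at most $8\alpha$ vertices. We add them one at a time by Lemma 8 and obtain $\mathcal M_{2\lambda}(Z_s)$. The total cost over all $s$ is $\tilde O(\operatorname{vol}(W))$.

A member of $\mathcal M_{2\lambda}(W_{j+1})$ that avoids $S_j$ belongs to $\mathcal M_{2\lambda}(W_j)$. A member that contains some $s\in S_j$ belongs to $\mathcal M_{2\lambda}(Z_s)$, by (b). Conversely, every set in these families is contained in a member of $\mathcal M_{2\lambda}(W_{j+1})$. We thus obtain $\mathcal M_{2\lambda}(W_{j+1})$ by keeping, for each vertex covered by these families, the largest set that contains it. ∎

**Proof of Theorem 2(i)** The members of $\mathcal M(W)$ of value zero are those strong components of the subgraph induced by $W$ that no arc of $D$ leaves. We find and remove them in $O(\operatorname{vol}(W))$ time.

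For $\lambda=1,2,4,\ldots$, let $W^\lambda$ be the union of the members of $\mathcal M(W)$ of value at least $\lambda$. These members form $\mathcal M(W^\lambda)$. By (1), every nonempty subset of $W^\lambda$ has value at least $\lambda$. Lemma 9 therefore finds the members with values in $[\lambda,2\lambda)$, and removing them gives $W^{2\lambda}$. Since the weights are polynomially bounded, nothing remains after $O(\log n)$ steps. ∎

To construct the forest, we need a small set whose removal leaves no large solid set. It is provided by a second use of hub sets.

**Lemma 10** *For any nonempty $W\subseteq V$, we can find at cost $\tilde O(\operatorname{vol}(W))$, with high probability, a set $C\subseteq W$ of size $O(\log^9n)$ such that every solid subset of $W-C$ has volume at most $\operatorname{vol}(W)/2$.*

PROOF: It suffices to treat out-extreme subsets, since we can repeat the procedure for the reversed digraph and take the union. Call a set *large* if its volume exceeds $\operatorname{vol}(W)/2$. Start with $C=\emptyset$. While $\mathcal M(W-C)$ has a large member $X$, enlarge $C$ as described below. Any extreme subset $Z$ of $W-C$ that is large afterwards meets $X$, and hence lies in $X$.

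Case 1: $f(X)=0$. Add any vertex of $X$ to $C$. Then $Z\subsetneq X$, and so $f(Z)\ge1$.

Case 2: $f(X)>0$. Since $X$ is extreme, Theorem 4 applies to $X$ with $\lambda=f(X)$. Add to $C$ a hub set of $X$ for $t=4$ and $\mu$ proportional to volume. Then $\mu(Z)>1/2$, and (2) gives $f(Z)>2f(X)$.

The value of the large member thus becomes positive, and then at least doubles in each iteration. So there are $O(\log n)$ iterations, each adding $O(\alpha)$ vertices. ∎

We call $C$ a *separator* of $W$. The forest is built by deleting separator vertices one at a time.

**Algorithm SolidForest**
**Input:** A weighted digraph $(D=(V,A),w)$.
**Output:** A solid forest on $V$.

```
1  for each maximal solid subset X of V do Grow(X, ∅).

   Procedure Grow(X, C)        /* X is solid and C ⊆ X */
2  if C = ∅ then let C be a separator of X (Lemma 10);
3  choose any v ∈ C;
4  for each maximal solid subset Y of X − v do
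5      make the vertex returned by Grow(Y, C ∩ Y) a child of v
6  end for;
7  return v.
```

**Proof of Theorem 2(ii)** The separator in line 2 is nonempty, because $X$ itself is solid. Since the maximal solid subsets of $X-v$ partition $X-v$, the call Grow$(X,C)$ builds a tree with $V[v]=X$. Hence every $V[v]$ is solid.

Every solid set $Z$ lies in one of the sets of line 1. If $Z\subseteq V[v]$ and $v\notin Z$, then $Z\subseteq V[u]$ for a child $u$ of $v$. Descending in this way, we reach a top of $Z$.

Consider a path down the forest from a call that computes a separator $C$ of a set $X$. After at most $|C|$ steps, the path has ended or the current set is disjoint from $C$. That set is solid, and so its volume is at most $\operatorname{vol}(X)/2$. The depth is therefore $O(\log^9n\cdot\log m)=O(\log^{10}n)$.

Apart from its recursive calls, Grow$(X,C)$ has cost $\tilde O(\operatorname{vol}(X))$, by Theorem 2(i) and Lemma 10. The sets at any one depth are disjoint, so the total cost is $\tilde O(m)$. ∎

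## 5 Source Location

We use two known results. The second follows by applying the acyclicity test of Tarjan and Yannakakis to the dual hypergraph.

**Theorem 11** [1] *For every digraph with nonnegative arc weights, there is a tree on its vertex set in which every solid set induces a subtree.* ∎

**Theorem 12** [18] *Let $\mathcal F$ be a family of subsets of $V$, and suppose that some tree on $V$ has all members of $\mathcal F$ as subtrees. Then such a tree can be found in $O(|V|+\sum_{X\in\mathcal F}|X|)$ time.* ∎

The passage from maximal solid subsets to a basic tree, and the greedy algorithm on that tree, follow [1]. We give the arguments in full, because the same greedy algorithm also works on a solid forest.

**Proof of Theorem 3** Consider any rooted forest on $V$ in which every solid set has a top. Start with $R=\emptyset$, and process the vertices with children before parents. At a vertex $v$, compute the minimal minimizers of $d^+$ and of $d^-$ among the sets $X$ with $v\in X\subseteq V[v]-R$. If the first has $d^+$-value below $k$, or the second has $d^-$-value below $l$, record such a minimizer as $X_v$ and add $v$ to $R$. This step has cost $\tilde O(\operatorname{vol}(V[v]))$.

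The final set $R$ is feasible. Otherwise some inclusionwise minimal deficient set avoids $R$. A minimal deficient set is solid, so it has a top. That top would have been added to $R$, a contradiction.

(i) For each $s\in V$, compute the maximal solid subsets of $V-s$ by Theorem 2(i). This has cost $\tilde O(nm)$ and gives a family $\mathcal F$ of total size $n(n-1)$. By Theorems 11 and 12, we can find in $O(n^2)$ time a tree in which every member of $\mathcal F$ is a subtree.

This tree is basic. If a solid set $X$ were not a subtree, some $s\notin X$ would lie on the path between two vertices of $X$. The maximal solid subset of $V-s$ that contains $X$ would then fail to be a subtree.

Root the tree anywhere and run the greedy algorithm, at cost $\tilde O(nm)$. We claim that each $X_v$ is solid. No subset of $X_v-v$ is deficient, since otherwise the top of a minimal one would have been added to $R$ before $v$ was processed. The proper subsets of $X_v$ that contain $v$ have larger values, since $X_v$ is a minimal minimizer. This proves the claim, and hence $X_v$ is a subtree with top $v$.

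Now let $u,v\in R$, with $u$ added first. If $u$ is not a descendant of $v$, then $V[u]$ and $V[v]$ are disjoint. If it is, then the subtree $X_v$ contains $v$ and avoids $u$, and so it avoids $V[u]$. In both cases $X_u\cap X_v=\emptyset$. We have found $|R|$ disjoint deficient sets, and every feasible source set meets each of them. Thus $R$ is a smallest source set, and $\{X_v\mid v\in R\}$ is a largest family of disjoint deficient sets.

(ii) Run the greedy algorithm on the forest of Theorem 2(ii). The sets $V[v]$ at any one depth are disjoint, so the total cost is $\tilde O(m)$. For the same reason, the deficient sets $X_v$ recorded at one depth are disjoint. The number of vertices of $R$ at each depth is therefore at most the optimum, and there are $O(\log^{10}n)$ depths. ∎

## 6 Conclusion

Minimum degree orderings [16] compute extreme subsets in the setting where they are laminar, and digraphs are the basic example outside that setting. We have shown that, for polynomially bounded integer weights, the maximal extreme subsets of a digraph and a shallow forest locating all the others can be computed, with high probability, in almost-linear time. This gives an $nm^{1+o(1)}$ time algorithm for source location with unit costs and uniform demands.

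We have not found an almost-linear time algorithm for exact source location. A solid forest need not be a basic tree, and our construction of a basic tree still needs one partition for each vertex. Removing this last factor of $n$ remains open. It would also be interesting to make the algorithms deterministic and strongly polynomial.

An extension to all submodular functions would need a different idea. Theorem 4 already fails for the function that takes the value $1$ on every nonempty set.

## Appendix

### Proof of Lemma 6

We use a symmetry argument familiar from random sampling in geometry [6, 7, 11].

If $\tau\ge|W|$, make every free vertex a terminal. Otherwise let $H$ be the set of free vertices, and repeat the following step $O(L)$ times, stopping early if $H$ becomes empty.

Draw $u_1,\ldots,u_{8\tau}$ independently and uniformly from $H$, and make them terminals. Simulate $\Theta(\tau L)$ independent walks started from $\mu$. Keep in $H$ only the free vertices that are visited by at least a fraction $1/(2\tau)$ of these walks.

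In total this creates $O(\tau L)$ terminals. By the Chernoff bounds (see [8]), with high probability every step keeps all free vertices of $H$ whose visiting probability exceeds $1/\tau$, and keeps none whose visiting probability is below $1/(4\tau)$. Visiting probabilities never increase. It therefore suffices to show that $H$ becomes empty.

Consider one step. For the analysis, draw one more uniform vertex $u_0$ from the set $H$ with which the step begins. Call an index $i\in\{0,1,\ldots,8\tau\}$ *exposed* if the following two conditions hold:

- the vertex $u_i$ differs from all the other samples;
- with probability at least $1/(4\tau)$, it is the first sample met by the walk from $\mu$ in the routing before the step.

These events of the walk are disjoint for distinct samples, so at most $4\tau$ indices are exposed. By symmetry, the index $0$ is exposed with probability at most $4\tau/(8\tau+1)<1/2$.

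The index $0$ is exposed exactly when $u_0$ is still free after the step and has visiting probability at least $1/(4\tau)$. So the expected number of such vertices in $H$ is at most $|H|/2$. As long as the simulations are accurate, only these vertices are kept. Hence the probability that the first $i$ steps are accurate and leave $H$ nonempty is at most $n2^{-i}$. Thus $O(L)$ steps suffice with high probability.

Finally we bound the time. In the first step, $H$ contains all free vertices. By the same symmetry, the probability that $u_0$ differs from the other samples and is the first sample met by the walk is at most $1/(8\tau+1)$. After the first terminals are added, a walk therefore visits at most $|W|/(8\tau+1)$ distinct free vertices in expectation. By transience, its expected number of moves is at most twice this bound, and later terminals only shorten it. We simulate $O(\tau L^2)$ walks in all, and $\tau<|W|$. The expected time is therefore $\tilde O(|W|)$. ∎
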